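# The Time-Step Complexity of Model-Free Steady-State Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of optimizing the steady state of an unknown smooth contracting system from measurements along one trajectory. The system has $n$ inputs, $p$ measured states and time constant $\tau$. Methods that let it settle at every trial input find an $\epsilon$-stationary point in $\tilde{\mathcal O}(n\tau\epsilon^{-2})$ time steps. We show that the minimax number of time steps is

$$\tilde\Theta\Big(\min\big\{\,n\tau,\ \ n+p+\tau\sqrt p\,\big\}\,\epsilon^{-2}\Big).$$

If the measurements have errors of size $e^{-b}$, the second entry of the minimum gains the term $\tau p/b$. The upper bound is attained by a method that estimates gradients from transients, without any controllability assumption. The lower bound holds for all randomized controllers, provided that $n$ exceeds $\epsilon^{-2}$ by a logarithmic factor and the derivatives of the system may be polynomially large.

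## 1 Introduction

Model-free steady-state optimization seeks the best constant input for a dynamical system whose equations are unknown. Its cost is the time for which the system must run. He et al. [9] and Mehrnoosh and Bianchin [10] analyzed zeroth-order feedback controllers, with bounds containing error terms that are small when the system is fast. Grapiglia [8] treated contractions of any speed by running the system to a quasi-steady state at each trial input. For the contraction factor $1-1/\tau$, his method takes $\tilde{\mathcal O}(n\tau\epsilon^{-2})$ time steps. This amounts to $n$ settling times for the progress of one gradient step.

Process control has long tried to avoid this wait by using transient measurements [2, 7]. For exactly linear systems with exact data, about $n+p$ samples can suffice for identification [13]. However, identification can be exponentially ill-conditioned [12], and nonlinearity then corrupts the data. To our knowledge, it was not known how much transients can save in the worst case. The closest lower bound is the static one of Xia and Yuan [15], who proved that $\Omega(n\epsilon^{-2})$ exact function values are necessary.

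In this paper, we determine the complexity up to logarithmic factors. With measurement errors at most $e^{-b}$, it equals $\mathcal K\epsilon^{-2}$, where

$$\mathcal K=\min\big\{\,n\tau,\ \ n+p+\tau\sqrt p+\tau p/b\,\big\}.\tag{1}$$

The precise statements are Theorems 2.4 and 4.6. Exact measurements ($b=\infty$) give three regimes.

| State dimension | Time steps per gradient step |
|---|---|
| $p\le\min\{n,\tau\}^2$ | $n+\tau\sqrt p$ |
| $\tau^2\le p\le n\tau$ | $n+p$ |
| $p\ge n\min\{n,\tau\}$ | $n\tau$ |

Thus a gradient step on a slow system costs $\min\{n,\sqrt p\}$ settling times. With sensors of only polynomial accuracy, it costs $\min\{n,p\}$ settling times. The bound of [8] is optimal in the last regime of the table, and it can be improved by polynomial factors in the other two.

The square root comes from a trade-off. After $K$ settling times, the system is so close to equilibrium that it is linear to about $K$ digits. At that accuracy, one settling time contains about $K$ informative samples. Since $p$ samples are needed, the cost is $K+p/K$ settling times. The lower bound shows that no controller does better.

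Several ingredients come from earlier work. Fitting local linear dynamics to obtain a steady-state gradient goes back to [2], and small-ball arguments for identification appear in [11]. Our hard objective uses hidden chains and smooth stage indicators, as in [5, 1]. Its division of the variables into a chain block and an estimation block appears in [15]. One construction uses the hidden Haar theorem of [6]. The new ingredients are an excitation bound that needs no controllability, and dynamical systems that conceal their steady-state gain for the longest possible time.

Section 2 presents the method and its analysis. Section 3 reduces lower bounds to the construction of certain random systems, called locks. Section 4 constructs them and proves that the method is optimal.

## 2 New Method and its Time-Step Complexity

Consider the system

$$x_{t+1}=\varphi(x_t,u_t),\qquad x_t\in\mathbb R^p,\quad u_t\in\mathbb R^n,$$

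and the problem

$$\min_{u\in\mathbb R^n}\ f(u):=F(x^*(u),u),\qquad\text{where } x^*(u)=\varphi(x^*(u),u).$$

Given $\tau\ge2$ and $M\ge2$, we make the following assumptions.

**A1.** $\nabla f$ is $1$-Lipschitz, and $f(0)-\inf f\le1$.

**A2.** $\varphi(\cdot,u)$ is $(1-1/\tau)$-Lipschitz for every $u$, and $\|x_0-x^*(0)\|\le M$.

**A3.** $\varphi$ and $F$ have $M$-Lipschitz derivatives, $\|\partial_u\varphi\|\le M$, and $\|\nabla_xF\|\le M$.

Norms are Euclidean. A general Lipschitz constant $L$ and gap $\Delta$ reduce to A1 by scaling, which changes $M$ and replaces $\epsilon^{-2}$ by $L\Delta\epsilon^{-2}$. Assumption A3 asks for more smoothness than [8], but $M$ will enter the bounds only through its logarithm.

A *controller* knows the parameters of the class and chooses each $u_t$ from the past readings, possibly at random. It then reads $x_{t+1}$ and $F(x_t,u_t)$, each with an arbitrary error of norm at most $e^{-b}$. For $\epsilon\in(0,1)$, let $\mathsf T(\epsilon)$ be the least number of time steps within which some controller returns $u$ satisfying $\|\nabla f(u)\|\le\epsilon$, with probability at least $2/3$ on every instance.

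We write $\Lambda=\ln(np\tau M/\epsilon)$. The letters $c$ and $C$ denote small and large absolute constants, and $Q$ denotes a quantity $e^{C\Lambda}$. All three may change from line to line.

The method is gradient descent with the following estimator.

> **Algorithm 1.** $g=\texttt{TransientGradient}(u,s,K)$
>
> **Step 0.** Set $h=e^{-K}$, $t_0=\lceil3\tau K\rceil$, $T=4(n+p)+4ps$ and $I=\{t_0+1,\dots,t_0+T\}$.
>
> **Step 1.** Apply $u$ for $t_0+1$ steps, and let $\bar F$ be the last cost reading. Relabel the current time as $0$.
>
> **Step 2.** For $t=0,\dots,t_0+T$, apply $u_t=u+hd_t$ with independent $d_t\sim\mathcal N(0,I_n)$. Record the readings $\hat x_{t+1}$ and $\hat F_t$.
>
> **Step 3.** Return the component $g$ of a solution of
> $$\min_{\|\lambda\|\le M\tau,\ \|g\|\le2}\ \ \max_{t\in I}\ \big|\hat F_t-\bar F+\lambda^T(\hat x_{t+1}-\hat x_t)-h\,g^Td_t\big|.$$

Step 3 is a convex problem in $n+p$ variables. It does not identify the dynamics.

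For the analysis, let $A,B,F_x,F_u$ be the partial derivatives of $\varphi$ and $F$ at $(x^*(u),u)$. Then $\|A\|\le\rho:=1-1/\tau$. Extend the independent sequence $(d_t)$ to all $t\in\mathbb Z$, and define

$$\zeta_t=\sum_{j\ge1}A^{j-1}Bd_{t-j},\qquad\text{so that}\quad\zeta_{t+1}=A\zeta_t+Bd_t.$$

The first lemma compares the trajectory with this stationary process.

**Lemma 2.1.** *Suppose that A2 and A3 hold, and that Algorithm 1 starts within $3M\tau$ of $x^*(u)$. Put $y_t=x_t-x^*(u)$. Then, for $t\ge t_0$,*

$$E\|y_t-h\zeta_t\|\le Qh^2,\qquad E\big|F(x_t,u_t)-f(u)-h(F_x^T\zeta_t+F_u^Td_t)\big|\le Qh^2.$$

*Proof.* Step 1 gives $\|y_0\|\le3M\tau h^3$. Since $\|y_{t+1}\|\le\rho\|y_t\|+Mh\|d_t\|$, we have $E\|y_t\|^2\le Qh^2$ for all $t$. By A3, $y_{t+1}=Ay_t+hBd_t+r_t$ with $E\|r_t\|\le Qh^2$. Hence

$$E\|y_t-h\zeta_t\|\le\rho^tQh+\tau Qh^2.$$

For $t\ge t_0$ we have $\rho^t\le h^3$, which gives the first bound. The second follows from a Taylor expansion of $F$. □

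The next lemma is the key estimate. A signal with non-negligible steady-state gain remains unpredictable when it is sampled much faster than the settling time.

**Lemma 2.2.** *Let $Y_t=\sum_{j\ge0}k_j^Td_{t-j}$, where $\|k_j\|\le Q\rho^j$ and $\|\sum_jk_j\|\ge\epsilon/8$. Then, for all $t$, all integers $s,m\ge1$ and all $\delta>0$,*

$$P\big(|Y_{t+ls}|\le\delta\ \text{ for } l=1,\dots,m\big)\le(\delta/\sigma)^m,\qquad\text{where }\ \ln(1/\sigma)=C\Lambda\Big(1+\frac{\tau\Lambda}{s}\Big).$$

*Proof.* The terms with $j>C\tau\Lambda$ contribute at most $\epsilon/16$ to $\sum_jk_j$. Hence $|k_{j,i}|\ge1/Q$ for some $j\le C\tau\Lambda$ and some coordinate $i$. Write $j=j_0+Ds$ with $0\le j_0<s$, and put

$$a(z)=\sum_{l\ge0}k_{j_0+ls,\,i}\,z^l.$$

On the closed unit disc, $|a|\le Q$. By Cauchy's estimate for the coefficient of $z^D$, some $z_0$ with $|z_0|=1-1/(D+2)$ satisfies $|a(z_0)|\ge1/(eQ)$.

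The function $\ln(Q/|a|)$ is nonnegative and superharmonic, and the Poisson kernel at $z_0$ is at least $1/(2D+4)$. Therefore

$$\frac1{2\pi}\int_0^{2\pi}\ln\frac{Q}{|a(e^{\mathrm i\omega})|}\,d\omega\le(2D+4)\ln(eQ^2).\tag{2}$$

The stationary Gaussian process $(Y_{t+ls})_l$ is the sum of a moving average with symbol $a$ and an independent process. Its spectral density with respect to $d\omega/2\pi$ is thus at least $|a|^2$.

By the Szegő–Kolmogorov formula [4, §5.8], the variance of a term given all earlier terms equals the geometric mean of that density. By (2), this variance is at least $\sigma^2$. Each successive sample therefore lies in $[-\delta,\delta]$ with conditional probability at most $\delta/\sigma$. □

Together, these lemmas control the error of the estimator.

**Lemma 2.3.** *Under the assumptions of Lemma 2.1, let $\|\nabla f(u)\|\le2$, let $s\le3\tau\Lambda$ be a positive integer, and let*

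$$K=C_1\Lambda(1+\tau\Lambda/s)\le b/2,$$

*where $C_1$ is a large absolute constant. With probability at least $1-\epsilon^2/100$, Algorithm 1 returns $g$ with $\|g-\nabla f(u)\|\le\epsilon/4$ and leaves the state within distance $1$ of $x^*(u)$.*

*Proof.* None of the quantities $Q$ below depends on $C_1$. Let $\lambda^*=(I-A^T)^{-1}F_x$. Then $\|\lambda^*\|\le M\tau$, $\nabla f(u)=F_u+B^T\lambda^*$, and

$$F_x^T\zeta_t+F_u^Td_t+\lambda^{*T}(\zeta_{t+1}-\zeta_t)=\nabla f(u)^Td_t.\tag{3}$$

Since $T\le Q$, Markov's inequality gives an event of probability at least $1-\epsilon^2/200$ with the following properties. From time $t_0$ to the end of the run, the errors in Lemma 2.1 are at most $Qh^2$, and $\|\zeta_t\|+\|d_t\|\le Q$. We work on this event. The final state is then within $Qh\le1$ of $x^*(u)$.

The measurement errors are at most $h^2$, and $|\bar F-f(u)|\le Qh^2$. By (3), the feasible pair $(\lambda^*,\nabla f(u))$ has value at most $Qh^2$ in Step 3. The same holds for the minimizer $(\lambda,g)$. Put

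$$\ell=\lambda-\lambda^*,\qquad k_0=B^T\ell-(g-\nabla f(u)).$$

Subtracting the two residuals gives $\|\ell\|,\|k_0\|\le Q$ and

$$\big|k_0^Td_t+\ell^T(A-I)\zeta_t\big|\le Qh\qquad\text{for all }t\in I.\tag{4}$$

We first exclude $\|k_0\|\ge\sqrt h$. The set of such pairs $(\ell,k_0)$ contains an $h$-net of size $(Q/h)^{n+p}$. If one of the pairs satisfies (4), then so does a net point, with a larger $Q$. For a fixed net point, the fresh term $k_0^Td_t$ makes the conditional probability of each inequality at most $Q\sqrt h$. Using $4(n+p)$ times, the total probability is at most

$$(Q/h)^{n+p}(Q\sqrt h)^{4(n+p)}=(Q^5h)^{n+p}.$$

Outside this event, (4) gives $|\ell^T(A-I)\zeta_t|\le Q\sqrt h$ on $I$.

We next exclude $\|B^T\ell\|\ge\epsilon/8$. The set of such $\ell$ contains a $\sqrt h$-net of size $(Q/\sqrt h)^p$. The moving-average coefficients of $\ell^T(A-I)\zeta_t$ sum to $-B^T\ell$, so Lemma 2.2 applies to each net point with $m=4p$. For large $C_1$ we have $\sigma\ge h^{1/4}$. The total probability is therefore at most

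$$(Q/\sqrt h)^p(Qh^{1/4})^{4p}=(Q^5\sqrt h)^p.$$

For large $C_1$, both exceptional probabilities are below $\epsilon^2/400$. In the remaining case,

$$\|g-\nabla f(u)\|\le\|B^T\ell\|+\|k_0\|\le\epsilon/8+\sqrt h\le\epsilon/4.\qquad\square$$

We can now state the complete method.

> **Algorithm 2.** Gradient Descent from Transients
>
> **Step 0.** Set $u=0$, $s=\lceil\tau/\sqrt p+4C_1\tau\Lambda^2/b\rceil$ and $K=C_1\Lambda(1+\tau\Lambda/s)$.
>
> **Step 1.** If $\mathcal K<n\tau$, compute $g$ by Algorithm 1. Otherwise, compute $g$ by forward differences with increment $\epsilon/(4\sqrt n)$, holding each of the $n+1$ inputs for $\lceil C\tau\Lambda\rceil$ steps.
>
> **Step 2.** If $\|g\|\le3\epsilon/4$, return $u$. Otherwise, set $u:=u-g$ and repeat from Step 1.

**Theorem 2.4.** *Suppose that A1–A3 hold and $b\ge C\Lambda$. With probability at least $2/3$, Algorithm 2 returns $u$ with $\|\nabla f(u)\|\le\epsilon$ within $C\Lambda^2\mathcal K\epsilon^{-2}$ time steps. Hence*

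$$\mathsf T(\epsilon)\le C\Lambda^2\,\mathcal K\,\epsilon^{-2}.$$

*Proof.* As long as the estimates have error at most $\epsilon/4$, the stopping test is correct, and each nonterminal iteration satisfies

$$f(u-g)\le f(u)-\|g\|^2/6\le f(u)-3\epsilon^2/32.$$

There are then at most $12\epsilon^{-2}$ iterations, and $\|\nabla f(u)\|^2\le2(f(u)-\inf f)\le2$ throughout. Since $x^*$ is $M\tau$-Lipschitz and $\|g\|\le2$, each iteration starts within $3M\tau$ of $x^*(u)$.

In the forward-difference case, every value of $f$ is obtained with error at most $\epsilon^2/(64n)$. This gives gradient error at most $\epsilon/4$, at a cost of $Cn\tau\Lambda$ steps.

In the other case, $b\ge4C_1\Lambda$ gives $s\le3\tau\Lambda$ and $K\le b/2$. By Lemma 2.3, all estimates are accurate with probability at least $0.88$. Since $K\le2C_1\Lambda^2\sqrt p$, each estimate costs at most

$$C(\tau K+n+ps)\le C\Lambda^2\big(n+p+\tau\sqrt p+\tau p/b\big)$$

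time steps. □

## 3 Reduction of Lower Bounds to Locks

In Sections 3 and 4, $\Lambda$ denotes the smaller quantity $\ln(np\tau)$, so that $Q=(np\tau)^C$. We use standard Gaussian, spherical and binomial tail bounds [14].

Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $R_0=3+88\|\psi'\|_\infty$. For $R>0$, define the clipping map

$$\pi_R(x)=\frac{Rx}{\|x\|}\int_0^{\|x\|/R}\psi(2-t)\,dt.$$

It is smooth, $1$-Lipschitz, and equal to the identity on the ball of radius $R$. It also satisfies $\|\pi_R\|\le2R$ and $\|D^2\pi_R\|\le C/R$.

**Definition 3.1.** Let $r$ be an integer with $C\Lambda\le r\le n/2$. A *lock* is a random triple $\omega=(w,\Phi,o)$. It consists of a key $w\in\mathbb R^r$, a smooth transition $\xi^+=\Phi(\xi,\alpha,v)$, and a smooth scalar output $o(\xi,v)$. Here $\alpha\in[0,1]$, and $v\in\mathbb R^r$ satisfies $\|v\|\le2R_0$.

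The map $\Phi(\cdot,0,\cdot)$ must be the same for all realizations. With probability at least $1-1/(100n)$, the realization must be *regular*, which means:

1. $0.9\le\|w\|\le1.1$;
2. $\Phi(\cdot,\alpha,v)$ is $(1-2/\tau)$-Lipschitz;
3. $o(\xi,v)=\langle w,v\rangle$ whenever $\xi=\Phi(\xi,1,v)$;
4. $\Phi$, $o$ and their derivatives of order at most two are bounded by $Q(1+\|\xi\|)$.

We measure the strength of a lock by a game. A hidden realization $\omega$ is drawn. The state starts at $\xi=0$ and is always visible to the player, who has two kinds of moves.

- In a *free move*, the player chooses $(\alpha,v)$ and a realization of its own, and applies the transition of that realization.
- In a *probe*, the player chooses $(\alpha,v)$ and sees $o(\xi,v)+\sigma Z$, with a fresh $Z\sim\mathcal N(0,1)$. The hidden transition is then applied.

The player first makes any finite number of free moves, called the *preparation*. It then makes $T$ moves of either kind, and *wins* if some probe has $\langle w,v\rangle>1/4$. The lock *holds for $T$ steps at noise level $\sigma$* if every player wins with probability at most $1/10$.

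We now build an objective that requires $N$ keys to be found in succession. For $z\in\mathbb R^N$ and $k=1,\dots,N$, let

$$\chi_k(z)=\psi(3-z_k)\prod_{j<k}\psi(z_j-3),\qquad\alpha_k=\psi(2\chi_k),\qquad\gamma_k=\psi(2\chi_k-1).$$

At any point, all but at most one of the $\chi_k$ vanish together with their derivatives. Moreover, $\gamma_k>0$ implies $\alpha_k=1$. Let

$$\phi_1(t)=\int_{-\infty}^t\psi(s-1)\,ds,\qquad\phi_2(t)=4\int_{-\infty}^t\psi(s+2)\psi(3-s)\,ds.$$

Then $\phi_1=0$ on $(-\infty,1]$ and $\phi_1'=1$ on $[2,\infty)$. Also, $0\le\phi_2\le20$, and $\phi_2'=4$ on $[-1,2]$.

Take keys $w_1,\dots,w_N$ and a matrix $V$ with orthonormal columns $q_1,\dots,q_N\in\mathbb R^{n-r}$. For $(a,v)\in\mathbb R^{n-r}\times\mathbb R^r$, define

$$H(z,v)=L_0\sum_k\phi_1(z_k)+\sum_k\gamma_k(z)\Big[\langle w_k,v\rangle+\psi\big(4\langle w_k,v\rangle-1\big)\phi_2(z_k)\Big],\tag{5}$$

$$\bar f(a,v)=\tfrac12\|a\|^2+\tfrac12\|v\|^2-H\big(V^T\pi_R(a),\pi_{R_0}(v)\big).$$

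The next lemma locates the approximate stationary points of $\bar f$.

**Lemma 3.2.** *There are absolute constants $L_0,L_1$ and a radius $R\le C\sqrt N$ such that the following holds whenever $0.9\le\|w_k\|\le1.1$ for all $k$. The gradient of $\bar f$ is $L_1$-Lipschitz, $\bar f(0)-\inf\bar f\le CN$, and*

$$\|\nabla\bar f(a,v)\|\le1/4\quad\Longrightarrow\quad\langle q_k,\pi_R(a)\rangle\ge4\ \text{ for all }k.$$

*Proof.* Write $\chi_k=\prod_j\psi_j$. Each $1-\psi_j$ is nonnegative with bounded second derivative, so $(\psi_j')^2\le C(1-\psi_j)$. The sums

$$\sum_j(1-\psi_j)\prod_{l\ne j}\psi_l\qquad\text{and}\qquad\sum_{i<j}(1-\psi_i)(1-\psi_j)\prod_{l\ne i,j}\psi_l$$

are the probabilities of exactly one and exactly two failures in independent trials, so both are at most $1$. They bound $\|\nabla\chi_k\|$ and the Frobenius norm of the off-diagonal part of $\nabla^2\chi_k$ by absolute constants. The diagonal entries are bounded as well.

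Hence, for $\|v\|\le2R_0$, the second sum in (5) and its first two derivatives are bounded by an absolute constant $C_0$. Take $L_0=C_0+5$ and $R=L_0\sqrt N+C_0+1$. Then

$$\|\nabla_zH\|\le R-1,\qquad\|\nabla_vH\|\le R_0-1,\qquad\|\nabla^2H\|\le C.$$

The chain rule gives the Lipschitz bound. The gap bound follows from $\sum_k\phi_1(z_k)\le2R\sqrt N$ for $\|z\|\le2R$.

Suppose that $\|\nabla\bar f(a,v)\|\le1/4$. The gradient bounds give $\|a\|<R$ and $\|v\|<R_0$, so the clipping is inactive. With $z=V^Ta$, we obtain

$$z_k\ge\partial_kH-1/4\ \text{ for all }k,\qquad\|v-\nabla_vH\|\le1/4.$$

Assume that some $z_k<4$, and take the first such $k$. If $z_k\ge2$, then $\partial_kH\ge L_0-C_0=5$, a contradiction.

If $z_k<2$, then $\gamma_k=1$, $\nabla\gamma_k=0$, and the other $\gamma_j$ vanish nearby. Thus $\nabla_vH=\mu w_k$ with $\mu\ge1$, and

$$\langle w_k,v\rangle\ge\|w_k\|(\|w_k\|-1/4)>1/2.$$

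It follows that $z_k\ge\phi_2'(z_k)-1/4$. This fails both for $z_k<-1$ and for $z_k\in[-1,2)$. □

We obtain a dynamical system by letting locks generate the linear terms in (5).

**Theorem 3.3.** *Let $\epsilon\le c$, $n\ge C\Lambda\epsilon^{-2}$, $M\ge(np\tau)^C$ and $b\ge C\Lambda$. Suppose that a lock with at most $p-1$ states holds for $T\le n\tau$ steps at a noise level $\sigma\le e^{-2b}$. Then $\mathsf T(\epsilon)\ge cT\epsilon^{-2}$.*

*Proof.* **The system.** Let $N=\lfloor c\epsilon^{-2}\rfloor$. Draw a uniformly random frame $V$ and independent locks $\omega_1,\dots,\omega_N$. Write the input as $u=4L_1\epsilon\,(a,v)$, and put

$$z=V^T\pi_R(a),\qquad\bar v=\pi_{R_0}(v),\qquad\bar\xi=\pi_{R_1}(\xi).$$

Let $k$ be the index with $\chi_k(z)>0$, or any index if there is none. The state $(\xi,y)$ starts at zero and evolves by

$$\begin{aligned}\xi^+&=\Phi_k(\bar\xi,\alpha_k(z),\bar v),\\ Q_1y^+&=L_0\sum_j\phi_1(z_j)+\gamma_k(z)\Big[o_k(\bar\xi,\bar v)+\psi\big(4\langle w_k,\bar v\rangle-1\big)\phi_2(z_k)\Big].\end{aligned}\tag{6}$$

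Unused state coordinates are mapped to zero. The cost is

$$F=16L_1\epsilon^2\big(\tfrac12\|a\|^2+\tfrac12\|v\|^2-Q_1y\big).$$

The map (6) is smooth because $\Phi_k(\cdot,0,\cdot)$ does not depend on $k$.

Suppose that all the locks are regular. By properties 2 and 4, some ball of fixed radius $R_1\le Q$ is invariant under all their transitions. The clipping of $\xi$ is therefore inactive along trajectories and at steady states.

Choose $Q_1\le Q$ so large that $y^+$ is $(1/\tau)$-Lipschitz in $\xi$. Then A2 and A3 follow from properties 2 and 4, since $\epsilon^{-2}\le n$. By property 3,

$$f(u)=16L_1\epsilon^2\,\bar f(a,v).$$

By Lemma 3.2, A1 holds, and $\|\nabla f(u)\|\le\epsilon$ forces $z_N\ge4$.

The sensor adds $\gamma_k\sigma Z_t/Q_1$ to $y^+$, with independent standard normal $Z_t$, and reports $F$ at the perturbed state. The cost reading then gives no further information. With probability at least $0.99$, all these errors are admissible for $NT$ steps.

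**A simulated run.** Fix a controller that stops in fewer than $NT/2$ steps, and let it apply its answer forever afterwards. We define a run with $N$ phases.

In phase $k$, we answer according to (6) without clipping $\xi$, and with $z_k,\dots,z_N$ replaced by zero everywhere except in $\phi_2(z_k)$. Each step is then a probe of lock $k$ if $\chi_k>0$, and a free move otherwise. The phase ends after $T$ steps, or immediately after a winning probe.

The history before phase $k$ is independent of $\omega_k$. The vector $q_k$ affects an answer in phase $k$ only at a winning probe, which ends the phase. These observations have two consequences.

First, each phase is won with probability at most $1/10$. By Markov's inequality, the phases last at least $NT/2$ steps in total with probability at least $0.8$.

Second, given $q_1,\dots,q_{k-1}$, the inputs of phase $k$ are independent of $q_k,\dots,q_N$. Each of these vectors is conditionally uniform on a sphere of dimension at least $n/4$. Since $\|\pi_R(a)\|\le C\sqrt N$, the probability that $z_j>1$ for some $j\ge k$ during some phase $k$ is at most

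$$N^2Te^{-cn/N}\le0.01.$$

If this never happens and all locks are regular, the replacements change nothing in (6). The simulated run is then the true run, and $z_N\le1$ throughout.

Hence, with probability at least $0.77$, the instance and the errors are admissible and the answer is not $\epsilon$-stationary. By averaging, the controller fails with probability greater than $1/3$ on some admissible instance. □

## 4 Construction of Locks and Optimality of the Method

Throughout this section, $C\Lambda\le r\le n/2$ and $T\le n\tau$. Except in Lemma 4.2(a), we assume that $\tau$ exceeds a large absolute constant $\tau_0$, and we put $\theta=8/\tau$. By conditioning on its random choices, we may take the player to be deterministic.

The first lemma reduces the game to a bound on the posterior mean of the key.

**Lemma 4.1.** *Let $(\mathcal F_t)$ be a filtration such that move $t$ is $\mathcal F_{t-1}$-measurable. Suppose that, given $\mathcal F_t$, the key is Gaussian with mean $\mu_t$ and covariance at most $I/r$. If $E\|\mu_T\|^2\le c_0$ for a small absolute constant $c_0$, then the player wins with probability at most $0.02$.*

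*Proof.* By Doob's inequality, $\max_t\|\mu_t\|\le1/(16R_0)$ except with probability $256R_0^2c_0$. In that case, a win requires $\langle w-\mu_{t-1},v_t\rangle>1/8$ for some $t$. This has probability at most $Te^{-cr}$. □

Two elementary locks account for the terms $n$ and $\tau$.

**Lemma 4.2.** *At noise level zero:*

*(a) some lock with no states holds for $\lfloor cr\rfloor$ steps;*

*(b) some lock with one state holds for $\lfloor c\tau\rfloor$ steps.*

*Proof.* Let $w\sim\mathcal N(0,I/r)$. For (a), take $o=\langle w,v\rangle$. Each probe reveals at most one new orthogonal coordinate of $w$, so $E\|\mu_T\|^2\le T/r$.

For (b), draw $\xi^*$ uniformly from $[0,1]$, and take

$$\Phi=(1-\theta)\xi+\theta\alpha\xi^*,\qquad o=\psi\big(1-10^4(\xi-\xi^*)^2\big)\langle w,v\rangle.$$

The state moves by at most $\theta$ per step. With probability at least $0.96$, the preparation ends at distance at least $0.02$ from $\xi^*$. The next $\lfloor0.01/\theta\rfloor$ outputs then vanish, and Lemma 4.1 applies with $\mu_T=0$.

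Both locks are regular whenever $0.9\le\|w\|\le1.1$. □

The next lock holds for a time proportional to $r\tau$. It approximates an infinite-dimensional system that reveals only $\mathcal O(1/\tau)$ nats about its gain per step. The transfer function is analytic in a sector slightly wider than a half-plane, and this makes the approximation economical. Related approximations by sums of exponentials are studied in [3].

**Lemma 4.3.** *Let $m$ be an integer with $m\ge C\Lambda$ and $r\ge Cm$. There is a lock with at most $Crm\Lambda^2$ states that holds for $\lfloor cr\tau\rfloor$ steps at noise level $\sigma=e^{-2m}$. Its transition depends on neither $\alpha$ nor the realization, and the winning probability is at most $0.04$.*

*Proof.* **The transfer function.** Let $\nu=1-1/\Lambda$, and define

$$S(z)=1+\frac{1-z}\theta,\qquad\beta(z)=\frac{S(z)^\nu-1}{S(z)^\nu+1},$$

$$\mathcal D=\Big\{z:\ \tfrac12\le|S(z)|\le\tfrac4\theta,\quad|\arg S(z)|\le\tfrac\pi2+\tfrac1\Lambda\Big\}.$$

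The closed unit disc lies in the interior of $\mathcal D$. On $\mathcal D$ we have $|\arg S^\nu|\le\pi/2-1/(2\Lambda)$, so

$$1-|\beta|^2=\frac{4\,\mathrm{Re}\,S^\nu}{|S^\nu+1|^2}\ge\frac1Q.$$

Since $S(1)=1$ and $S(0)^\nu\ge1/(e\theta)$, we also have

$$\beta(1)=0,\qquad\beta(0)\ge1-2e\theta.\tag{7}$$

Draw independent $\eta_0,\eta_1,\ldots\sim\mathcal N(0,I_r/r)$, and put

$$g(z)=\sum_{j\ge0}\eta_j\beta(z)^j=\sum_{t\ge0}h_tz^t,\qquad w=g(1)=\eta_0.$$

Except with probability $Ce^{-cr}$, we have $0.9\le\|w\|\le1.1$ and $\|\eta_j\|\le2+j$ for all $j$. Call such a draw *good*. For a good draw, $\|g\|\le Q$ on $\mathcal D$.

**A finite realization.** Let $\Gamma$ be the boundary of $\mathcal D$. For $\zeta\in\Gamma$, the quantity $|\zeta|-1$ is at least:

- $\theta/2$ on the small arc;
- $\theta\big(1+|S|\sin(1/\Lambda)\big)$ on the two rays;
- $1$ on the large arc.

Since $|d\zeta|=\theta|dS|$, it follows that $\int_\Gamma|d\zeta|/(|\zeta|-1)\le C\Lambda^2$.

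Cut $\Gamma$ into consecutive arcs. The $i$th arc starts at $\zeta_i$ and has length $\delta_i/8$, where $\delta_i=|\zeta_i|-1$; the last arc may be shorter. Each full arc contributes at least $1/9$ to the integral, so there are at most $C\Lambda^2$ arcs.

On the $i$th arc, insert the expansion

$$\frac1{\zeta-z}=\sum_{j\ge1}\frac{(\zeta_i-\zeta)^{j-1}}{(\zeta_i-z)^j}$$

into Cauchy's formula. For $|z|\le1$, this gives

$$g(z)=\sum_i\sum_{j\ge1}g_{ij}\,\kappa_i(z)^j,\qquad\kappa_i(z)=\frac{\delta_i/4}{\zeta_i-z},$$

where $\|g_{ij}\|\le Q2^{-j}$ for a good draw. The moduli of the Taylor coefficients of $\kappa_i$ sum to $1/4$.

The lock has states $\xi_{ij}\in\mathbb C^r$ for $1\le j\le3m$. Its transition and output are

$$\zeta_i\xi^+_{ij}=\xi_{ij}+\tfrac{\delta_i}4\,\xi^+_{i,j-1},\qquad\xi^+_{i0}=v,$$

$$o(\xi,v)=\mathrm{Re}\sum_i\Big(\sum_{j\le3m}g_{ij}^T\xi_{ij}^++\sum_{j>3m}\kappa_i(1)^j\,g_{ij}^Tv\Big).$$

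The transition has Lipschitz constant at most $\max_i(1+3\delta_i/4)^{-1}\le1-\theta/4=1-2/\tau$. At a fixed point, $\xi_{ij}=\kappa_i(1)^jv$, so $o=\langle w,v\rangle$. Good draws are therefore regular.

**Comparison with an ideal game.** For a good draw, the output at time $t$ differs from $\sum_{l\ge0}h_l^Tv_{t-l}$ by at most $Q8^{-3m}$. Cauchy's formula also gives $\|h_l\|\le Q(1+\theta/2)^{-l}$.

Keep only the $T$ moves of the game and the last $\lceil12m/\theta\rceil$ moves of the preparation, padding with zeros if necessary. Let $T'$ be their total number. Dropping all older inputs changes each output in the game by at most $Qe^{-3m}$.

Let the rows of $X\in\mathbb R^{T'\times r}$ be the retained inputs. Let $\mathbf B$ be the $T'\times T'$ lower triangular Toeplitz matrix of the Taylor coefficients of $\beta$. In the *ideal game*, the player sees, one at a time, all entries of

$$Y=\sum_{j\ge0}\mathbf B^jX\eta_j+\sigma Z,\qquad Z\sim\mathcal N(0,I_{T'}).$$

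For a good draw, the answers to the probes in the two games can be coupled to agree, except with probability $TQe^{-3m}/\sigma\le0.01$.

**The posterior in the ideal game.** Each row of $X$ is a function of the earlier observations. The posterior at every time is therefore the Gaussian posterior for the realized design, treated as fixed. The final covariance of $w$ is $(I-P)/r$, where

$$P=\tfrac1rX^T\Sigma^{-1}X,\qquad\Sigma=\sigma^2I+\tfrac1r\sum_{j\ge0}\mathbf B^jXX^T(\mathbf B^j)^T.$$

Since $|\beta|\le1$ on the unit disc, $\|\mathbf B\|\le1$. Consequently,

$$\Sigma-\tfrac1rXX^T=\mathbf B\Sigma\mathbf B^T+\sigma^2(I-\mathbf B\mathbf B^T)\succeq\mathbf B\Sigma\mathbf B^T.$$

Taking determinants gives

$$\det(I-P)=\frac{\det(\Sigma-XX^T/r)}{\det\Sigma}\ge(\det\mathbf B)^2=\beta(0)^{2T'}.$$

By (7), $\operatorname{tr}P\le-\ln\det(I-P)\le CT'\theta$ for every design. Thus

$$E\|\mu_T\|^2=\frac{E\operatorname{tr}P}r\le C\,\frac{T\theta+m}r\le c_0.$$

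Lemma 4.1 bounds the winning probability in the ideal game by $0.02$. Bad draws and failure of the coupling add at most $0.02$. □

With exact measurements, the noise must come from the dynamics. We generate it by evaluating a small random function at a clock that the player cannot rewind. A contraction cannot contain an exact integrator, but a cascade of $m$ tanks imitates one for about $m$ settling times. This limit on the clock produces the square root in (1).

**Lemma 4.4.** *There is a lock with at most $Cr^2\Lambda^2$ states that holds for $\lfloor cr\tau\rfloor$ steps at noise level zero.*

*Proof.* Take the lock of Lemma 4.3 with $m=\lfloor r/C\rfloor$ and $\sigma=e^{-2m}$, and call its output $o_0$. Choose $T=\lfloor cr\tau\rfloor$ within its holding time, with $T\le m/(8\theta)$.

**The construction.** Let $D=5000m$, and draw $\iota$ uniformly from $\{1,\dots,D\}$. For each $l\le D$, add a selector state $e_l$ and a cascade of tanks $y_{l1},\dots,y_{lm}$:

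$$\begin{aligned}e_l^+&=(1-\theta)e_l+\theta\alpha\,\mathbf 1_{\{l=\iota\}},\\ y_{l1}^+&=(1-\theta)y_{l1}+\psi(10e_l-6),\\ y_{lj}^+&=(1-\theta)y_{lj}+\theta y_{l,j-1}\qquad(2\le j\le m).\end{aligned}$$

The clock is the total content $s=\sum_jy_{\iota j}$ of cascade $\iota$.

Fix a smooth function $\varrho$ that vanishes outside $(-1,1)$ and satisfies $\sum_{j\in\mathbb Z}\varrho(x-j)^2=1$. With independent standard normal $Z_j$, define

$$Z(s)=\sum_{j=0}^{4T+4}Z_j\,\varrho(4s-j),\qquad o=\psi(10e_\iota-7)\,\big[o_0+\sigma Z(s)\big].$$

For $s\in[0,T+1]$, the variable $Z(s)$ is standard normal. Values of $s$ at distance at least $1/2$ involve disjoint sets of the $Z_j$.

**Regularity.** Store $y_{lj}$ in the coordinate $c\theta2^{-j}y_{lj}$. In these coordinates, the linear part of the added dynamics has norm at most $1-\theta/2$. For small $c$, the nonlinear part is $(\theta/4)$-Lipschitz. This gives property 2.

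At a fixed point with $\alpha=1$, we have $e_\iota=1$ and $s=m/\theta>T+2$. Hence $Z(s)=0$, which gives property 3.

The clock is a linear functional of the stored state, with norm at most $C2^m/\theta$. Since $4^m\sigma\le1$, property 4 holds for good draws with $\max_j|Z_j|\le r$. The exceptional probability is at most $Qe^{-cr}$.

**Monotonicity of the clock.** Under any moves, $e_l\ge0$ and $\sum_le_l\le1$, and each $e_l$ increases by at most $\theta$ per step. Cascade $l$ is fed only when $e_l>0.6$. Switching the feed to another cascade therefore takes at least $0.2/\theta$ steps.

It follows that at most $42m$ cascades are fed during the last $\lceil8m/\theta\rceil$ steps of the preparation. The preparation is independent of $\iota$. With probability at least $0.99$, cascade $\iota$ is not among them, and we assume this from now on.

At each step, a fraction $\theta$ of the content of each tank advances. The fraction of a feed that remains in the cascade after $t$ steps is thus $P(\mathrm{Bin}(t,\theta)<m)$. Binomial tail bounds give

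$$P(\mathrm{Bin}(t,\theta)<m)\le e^{-t\theta/8}\quad\text{for }t\ge8m/\theta,\qquad P(\mathrm{Bin}(T,\theta)\ge m)\le(e/8)^m\le e^{-m}.$$

So the content of cascade $\iota$ at the start of the game, and its total outflow during the game, are each at most $Qe^{-m}\le1/2$. In particular, $s\in[0,T+1]$ throughout.

The output vanishes unless $e_\iota>0.7$, and then the feed equals $1$. After such a step, the clock stays at least $1/2$ above its value at that step. Each probe with $e_\iota>0.7$ therefore receives a fresh standard normal value $Z(s)$.

A player in the game of Lemma 4.3 can simulate this game by drawing $\iota$ and running the added states itself. Hence the winning probability is at most $0.04+0.01$. □

The last lock accounts for the term $p$. Its state matrix is itself unknown. We need two facts.

- **Hidden Haar theorem** [6, Theorem 3.1]. Suppose that a uniformly random isometry between two spaces of dimension $d'$ is queried at adaptively chosen orthonormal vectors. The answers form a uniformly random frame. Given the answers, the isometry between the orthogonal complements is again uniformly random. In particular, the answers to any $J$ adaptive queries lie in a uniformly random subspace $\mathcal E$ of dimension $J$.
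- **Random subspaces.** If $J\le r$ and $\mathcal V$ is a fixed subspace of dimension at most $r+1$, then the orthogonal projectors satisfy $\|P_{\mathcal V}P_{\mathcal E}\|\le C\sqrt{r/d'}$ with probability at least $1-e^{-r}$. This follows from concentration on the sphere and nets of the two unit spheres [14].

**Lemma 4.5.** *If $r\ge C\tau\Lambda$, there is a lock with at most $Cr\tau$ states that holds for $\lfloor cr\tau\rfloor$ steps at noise level zero.*

*Proof.* Put $\rho=1-2/\tau$ and $\kappa=1-\rho^2\in[2/\tau,4/\tau]$. Choose $J\le r$ with $\tau\rho^J\le0.01$. Choose $d=\lceil Cr\tau\rceil$ so that the bound on $\|P_{\mathcal V}P_{\mathcal E}\|$ is at most $\delta:=0.01/\sqrt\tau$ whenever $d'\ge d/2$.

Let $B$ consist of the first $r$ columns of $I_d$, and let $\Pi=I-BB^T$. Draw a Haar orthogonal matrix $U$ and an independent $\eta\sim\mathcal N(0,I_d)$. With $W=(I-\rho\Pi U)^{-1}B$, define

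$$\Phi=\alpha(\rho\Pi U\xi+Bv),\qquad o=\sqrt{\kappa/r}\;\eta^T\xi,\qquad w=\sqrt{\kappa/r}\;W^T\eta.$$

**Regularity.** Properties 2 and 3 always hold. Property 4 holds when $\|\eta\|\le2\sqrt d$.

For $x=Wv$, the two terms in $x=\rho\Pi Ux+Bv$ are orthogonal, so

$$\kappa\|x\|^2=\|v\|^2-\rho^2\|B^TUx\|^2.\tag{8}$$

In particular, $\kappa W^TW\preceq I$.

Let $v$ be a coordinate vector. The first $J$ terms of $Ux=\sum_{j\ge0}U(\rho\Pi U)^jBv$ are answers to adaptive queries, and the remainder has norm at most $0.01$. Except with probability $e^{-r}$, it follows that

$$\|B^TUx\|\le\delta(\sqrt\tau+0.01)+0.01\le0.03.$$

By (8), the covariance of $w$ given $U$ has trace in $[0.99,1]$, except with probability $re^{-r}$. This covariance is at most $I/r$, so Gaussian concentration gives property 1.

**The game.** At move $t$, choose a unit vector $q_t$ orthogonal to $q_1,\dots,q_{t-1}$ such that the current state lies in the span of $q_1,\dots,q_t$. Reveal $Uq_t$ and $\eta^Tq_t$. These data determine everything the player sees. We claim that

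$$E\|W^Tq_t\|^2\le10\qquad\text{for }t\le d/2.\tag{9}$$

Condition on $\eta$ and the first $t-1$ answers. Let $P$ be the projector onto the orthogonal complement of $q_1,\dots,q_{t-1}$. Define

$$A_0=\rho\Pi U(I-P),\qquad G=P(I-A_0)^{-1},\qquad\Theta=\rho\,G\Pi UP.$$

The conditioning fixes $A_0$ and $G$.

If $x=A_0x+Bv$, then $\|x\|^2\le\|(I-P)x\|^2+\|v\|^2$. Thus $\|GB\|\le1$. Similarly, if $x=A_0x+\rho\Pi UP\xi$, then $\|x\|^2\le\rho^2\|(I-P)x\|^2+\rho^2\|\xi\|^2$. Thus $\|\Theta\|\le\rho$.

From $W=A_0W+\rho\Pi UPW+B$, we obtain $PW=(I-\Theta)^{-1}GB$. Therefore

$$W^Tq_t=(GB)^Tz,\qquad z=(I-\Theta^T)^{-1}q_t=q_t+\sum_{j\ge1}(\Theta^T)^jq_t.$$

Applying $\Theta^T$ means applying a fixed map and then the unrevealed part of $U^T$. That part is a uniformly random isometry onto the range of $P$. The terms with $1\le j\le J$ therefore lie in a uniformly random $J$-dimensional subspace of this range. The remaining terms sum to a vector of norm at most $0.01$.

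Let $\mathcal V$ be spanned by $q_t$ and the range of $GB$, and put $a=\|P_{\mathcal V}z\|$. Except with probability $e^{-r}$, we have $a\le2+\delta\|z\|$. On the other hand,

$$(1-\rho)\|z\|^2\le\langle z,(I-\Theta^T)z\rangle=\langle z,q_t\rangle\le a.$$

Hence $a\le2+0.01\sqrt a$, and so $\|W^Tq_t\|\le a\le3$. On the exceptional event, $\|W^Tq_t\|^2\le\tau$. This proves (9).

Finally, let $\mathcal F_t$ be generated by $U$ and the first $t$ answers. Given $\mathcal F_t$, the key is Gaussian with covariance at most $I/r$. Its mean has the martingale increments $\sqrt{\kappa/r}\,(\eta^Tq_t)\,W^Tq_t$, where $\eta^Tq_t$ is conditionally standard normal. By (9),

$$E\|\mu_T\|^2\le10\kappa T/r\le c_0,$$

and Lemma 4.1 applies. □

Combining the locks gives a lower bound that matches Theorem 2.4.

**Theorem 4.6.** *Suppose that $p\ge2$, $\epsilon\le c$, and*

$$n\ge C\epsilon^{-2}\ln(np\tau),\qquad M\ge(np\tau)^C,\qquad C\ln(np\tau)\le b\le\infty.$$

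*Then*

$$\mathsf T(\epsilon)\ \ge\ \frac{c}{\ln^5(np\tau)}\,\min\big\{\,n\tau,\ \ n+p+\tau\sqrt p+\tau p/b\,\big\}\,\epsilon^{-2}.$$

*This holds even if the cost function $F$ is known to the controller.*

*Proof.* The cost function in Theorem 3.3 is not random. It therefore suffices to find a lock with at most $p-1$ states that holds for $c\Lambda^{-5}\mathcal K$ steps at a noise level at most $e^{-2b}$.

Lemma 4.2(a), with $r=\lfloor n/2\rfloor$, gives holding time $cn$. This settles the case $\tau\le\tau_0$. If $\tau>\tau_0$ and $p\le C\Lambda^5$, then $\mathcal K\le C\Lambda^5(n+\tau)$, and the two parts of Lemma 4.2 suffice.

Otherwise, put $p'=cp/\Lambda^3$ and

$$r=\Big\lfloor\min\big\{\,n/2,\ \max\{\sqrt{p'},\ p'/\tau,\ p'/b\}\big\}\Big\rfloor.$$

Then $r\ge C\Lambda$ and $r\min\{r,\tau,b\}\le p'$. We can obtain holding time $\lfloor cr\tau\rfloor$ with each of the following numbers of states:

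- $Cr^2\Lambda^2$, by Lemma 4.4;
- $Cr\tau\Lambda^3$, by Lemma 4.5 if $r\ge C\tau\Lambda$, and by Lemma 4.4 otherwise;
- $Crb\Lambda^2$, by Lemma 4.3 with $m=\lceil b\rceil$ if $r\ge Cb$, and by Lemma 4.4 otherwise.

The smallest of these numbers is at most $Cp'\Lambda^3\le p-1$. Moreover,

$$r\tau\ge c\Lambda^{-3}\min\{\,n\tau,\ \ p+\tau\sqrt p+\tau p/b\,\}.$$

The better of this lock and the lock of Lemma 4.2(a) holds for $c\Lambda^{-3}\mathcal K$ steps. □

**Remark 4.7.** The hard instances also satisfy assumptions A1, A2, A4 and A5 of [8]. Hence, under the hypotheses of Theorem 4.6 and for $p\ge n\min\{n,\tau\}$, the bound $\tilde{\mathcal O}(n\tau\epsilon^{-2})$ of [8] is optimal jointly in $n$, $\tau$ and $\epsilon$. Extremum seeking, single-loop feedback and online identification are all controllers in the sense of Section 2, so none of them can improve it by more than logarithmic factors.

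## 5 Conclusion

We determined, up to logarithmic factors, how long an unknown smooth contracting system must run before a nearly stationary steady state can be found. With exact measurements, a gradient step costs $\min\{n\tau,\ n+p+\tau\sqrt p\}$ time steps. When $p\le\min\{n,\tau\}^2$, attaining the term $\tau\sqrt p$ takes about $\sqrt p$ digits of precision, and (1) gives the cost of having fewer. With polynomial precision, the cost is $n+\tau\min\{n,p\}$.

The method assumes known bounds on $\tau$ and $M$. The lower bound allows $M$ to be polynomially large and, like the static bound in [15], requires $n$ to be at least of order $\epsilon^{-2}$ times a logarithm. The complexity for fixed $n$ as $\epsilon\to0$, and for stochastic sensor noise of constant size, is not settled by these results.
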